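\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\Err}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\clip}{\operatorname{clip}}

\title{Stabilizing noise-dampening neural networks for non-linear inverse problems has a sharp worst-case cost in size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the recovery of a point of the $d$-dimensional unit ball from $D$ noisy measurements given by a bi-Lipschitz non-linear operator. Neural networks can dampen Gaussian noise in such problems by a factor of order $d/D$. We determine how much such a network must grow, in the worst case, if it also has to withstand adversarial perturbations. Networks are allowed to evaluate the forward operator. Any network that is accurate at noise level $\tau$ can be converted into one that is accurate at level $\sigma<\tau$ under additional perturbations of norm $\rho$. Up to polynomial factors, the size grows by $e^k$, where $k=\rho^2/(2(\tau^2-\sigma^2))$. We prove, without complexity assumptions, that this exponent is sharp when $\tau/\sigma$ is fixed, $20/D\le\sigma^2\ll1/d$, and $\log D\ll k\ll d$. For $\log D\ll d\ll D$ and $\sigma^2=20/D$, we obtain a smooth, well-conditioned operator that has a Lipschitz inverse network and a noise-dampening network, both of polynomial size, although every network with both properties has size exponential in $d$.
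\end{abstract}

\section{Introduction}

Neural networks have become a standard tool for inverse problems \cite{Arridge}. A reconstruction network faces two kinds of errors in its input. Random noise is large but spread over all measurements, and a good network averages it out. Systematic or adversarial errors are small but can point in any direction, and a good network does not amplify them. Trained networks cope well with the first kind. For the second kind, the evidence is mixed \cite{Antun,Genzel}.

Lerma Pineda and Petersen \cite{LP} proposed a framework for this question. Using \cite{AS}, they reduce an infinite-dimensional problem to the inversion of a bi-Lipschitz map $F$ from a $d$-dimensional set into $\R^D$. They then ask for networks that are Lipschitz continuous and dampen noise. They construct ReLU networks that reduce the energy of small Gaussian noise by a factor of about $d/D$, and they bound the average error obtained by training on noise-perturbed data.

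The networks in their theorem have size exponential in $d$. The networks in their experiments are small, and the training objective only sees random noise. This leaves a basic question. \emph{Suppose that a small network dampens the noise. Is there also a small network that does so stably? If not, how large does a stable one have to be?}

\subsection{Our contribution}

Let $B\subset\R^d$ be the closed unit ball, and let $\cF_\kappa$ be the set of maps $F\colon B\to\R^D$ with $F(0)=0$ and
\[
\kappa^{-1}|x-x'|\le|F(x)-F(x')|\le\kappa|x-x'|\qquad\text{for all }x,x'\in B.
\]
With $Z$ a standard Gaussian vector, we measure the error of $g\colon\R^D\to\R^d$ by
\[
\Err_{\sigma,\rho}(g):=\sup_{x\in B}\ \E\sup_{|\delta|\le\rho}\big|g(F(x)+\sigma Z+\delta)-x\big|^2 .
\]
The noise has energy $\sigma^2D$, so dampening by the factor $d/D$ means $\Err_{\sigma,0}(g)\lesssim\sigma^2d$. Since the forward operator is known, we allow networks to contain nodes that evaluate $F$, and we call these \emph{$F$-networks} (Definition~\ref{def:net}). They include ordinary ReLU networks.

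Our main result is the following combination of Theorems~\ref{thm:upper} and~\ref{thm:lower}.

\begin{theorem}\label{thm:main}
Let $0<\sigma<\tau\le1$ and $0\le\rho\le1$, and put
\begin{equation}\label{eq:k}
k:=\frac{\rho^2}{2(\tau^2-\sigma^2)}.
\end{equation}
\begin{enumerate}
\item Let $F\in\cF_\kappa$, and let $T$ be an $F$-network of size $W$ with $\Err_{\tau,0}(T)\le r^2$. Then there is an $F$-network $g$ of size $\operatorname{poly}(D,W,k,\log(2/\sigma))\,e^{k}$ with $\Err_{\sigma,\rho}(g)\lesssim r^2+\sigma^2d+\rho^2$. The constants depend only on $\kappa$.
\item There are absolute constants $\kappa_0,c_0>0$, and for each $a\in(0,1/2]$ a constant $C$, such that the following holds whenever
\begin{equation}\label{eq:regime}
(1+a)\sigma\le\tau\le\frac\sigma a,\qquad \frac{20}{D}\le\sigma^2\le\frac1{Cd},\qquad C\log D\le k\le\frac dC .
\end{equation}
Some smooth $F\in\cF_{\kappa_0}$ admits a ReLU network $T$ of size at most $D^C$ with $\Err_{\tau,0}(T)\le5\tau^2d$, while every $F$-network $g$ of size at most $e^{(1-a)k}$ has $\Err_{\sigma,\rho}(g)\ge c_0$.
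\end{enumerate}
\end{theorem}

Thus a network that tolerates an excess noise variance $s^2=\tau^2-\sigma^2$ can be protected against perturbations of norm about $s\sqrt{2\log W}$ by increasing its size to $W$, for $W$ sufficiently large. In the range \eqref{eq:regime} no method does better for all operators, and the constant $2$ is exact.

One might hope that the difficulty disappears when stable inversion is itself easy. Our second result shows that it does not.

\begin{theorem}\label{thm:three}
There are absolute constants $c,C>0$ such that, for $C\log D\le d\le D/C$ and $\sigma^2=20/D$, there is a smooth $F\in\cF_C$ with the following property. Any two of the requirements
\begin{itemize}
\item $g$ has size at most $D^C$,
\item $\Lip(g)\le C$ and $g(F(x))=x$ for all $x\in B$,
\item $\Err_{\sigma,0}(g)\le5\sigma^2d$
\end{itemize}
are met by some ReLU network $g$. However, every $F$-network $g$ of size at most $e^{cd}$ with $\Err_{\sigma,0}(g)\le c$ satisfies $\Lip(g)\ge c\sqrt{D/d}$.
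\end{theorem}

Here the noise has energy $20$. A network of subexponential size with a bounded Lipschitz constant therefore dampens it by at most a constant factor, whereas a small unstable network attains the factor $d/D$.

The third contribution is a matching upper bound for Lipschitz constants (Theorem~\ref{thm:lip}). Let $\sigma^2=20/D$ and $D\ge d^2$, and consider well-conditioned operators that admit a polynomial-size dampening network at noise level $2\sigma$. In the worst case, the best Lipschitz constant of a dampening $F$-network of size $W$ is of order $\sqrt{D/\log W}$, for all $W$ between a polynomial in $D$ and an exponential in $d$ (Corollary~\ref{cor:law}).

The lower bounds are worst-case statements. They concern constructed operators without a short description, and we make no such claim for the four operators studied in \cite{LP}. They also require the norm of the noise to be at least comparable to that of the signal. This lies above the noise levels covered by the theorem of \cite{LP}.

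We briefly describe the proofs. For the upper bound, we apply $T$ to about $e^k$ randomly shifted copies of the data and keep the outputs that fit the data best. For the lower bound, the operator transmits part of the unknown twice. The first copy is faint. It is easy to decode under Gaussian noise, but an adversary can push it below the decoding threshold. The second copy is strong and is encoded with a wiretap code. It can be decoded stably from clean data, but under noise it can only be used to confirm a guess. After the attack about $e^k$ guesses remain, and no choice of weights avoids checking them.

\subsection{Related work}

\subsubsection{Stability of neural networks for inverse problems}

Trade-offs between accuracy and stability that come from the kernel of the forward operator are studied in \cite{Gottschling}. Colbrook, Antun and Hansen \cite{CAH} give problems for which stable and accurate networks exist but cannot be computed. Our operators have a bounded condition number, and our obstruction concerns the existence of small networks, however they are found. Dampening by the factor $d/D$ is proved for small noise in \cite{LP} and, for denoising autoencoders, in \cite{YLL}. Krainovic, Soltanolkotabi and Heckel \cite{KSH} show that training with added noise gives optimally robust linear denoisers on a subspace, and that it can be suboptimal for other linear problems. The hardness results in \cite{KH,Gupta} concern tasks that are already hard without an adversary.

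\subsubsection{Robustness and size in classification}

The closest precedent is due to Nakkiran \cite{Nak}. He gives classification tasks in which a simple classifier tolerates random noise, while robust classifiers are exponentially more complex. Further separations of this kind appear in \cite{BLPR,DNV,Li}. We take from these works the idea of pairing a fragile, simple feature with a robust, complex one. Our additions are a sharp exponent with a matching general construction, a lower bound for networks that can evaluate the model, and an example in which stable inversion is easy as well. The law of robustness of Bubeck and Sellke \cite{BS} concerns the interpolation of noisy labels. There the Lipschitz constant decays like a power of the size, whereas here it decays like a power of its logarithm.

\subsubsection{Tools}

Adding Gaussian noise to the input and controlling shifts by the Neyman--Pearson lemma is the basis of randomized smoothing \cite{CRK,Salman}. The tightness results known there concern the certificate of the smoothed classifier, and do not exclude other networks. We also use wiretap coding by hashing \cite{Wyner,BBCM}, the salting and multi-instance arguments of \cite{CDGS,CGLQ}, and the median device of \cite{LSYZ} for removing the transition regions of ReLU networks. Standard facts on Gaussian concentration and Rademacher averages can be found in \cite{BLM}.

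\subsection{Outline}

Section~\ref{sec:nets} introduces the networks. Section~\ref{sec:upper} contains the two stabilization theorems, and Section~\ref{sec:lower} the lower bound. Section~\ref{sec:cons} combines them and discusses training on noise-perturbed data.

\section{Neural networks with access to the forward operator}\label{sec:nets}

Throughout, $d\le D$, logarithms are natural, $\Pi$ is the projection onto $B$, and $\clip(t):=\min\{\max\{t,0\},1\}$.

\begin{definition}\label{def:net}
Let $F\in\cF_\kappa$. An \emph{$F$-network} is a directed acyclic graph with $D$ input nodes and $d$ output nodes. Each node other than an input computes one of the following:
\begin{itemize}
\item an affine combination of earlier nodes,
\item the ReLU of an earlier node,
\item one coordinate of $F\circ\Pi$, applied to $d$ earlier nodes.
\end{itemize}
The network has \emph{size at most $W$} if it has at most $W$ nodes and edges in total and all coefficients are bounded by $2^W$ in absolute value. A \emph{ReLU network} is one without nodes of the third type. We identify a network with the function it computes.
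\end{definition}

The graph and the coefficients may depend on $F$ in any way.

\subsection{ReLU calculus}

We use three standard facts.

\begin{enumerate}
\item[(R1)] The maximum and minimum of $n$ numbers are computed exactly by ReLU networks of size $O(n)$, and the median by one of size $O(n^2)$. A Boolean circuit is simulated with proportional size by the operations $\min$, $\max$ and $t\mapsto1-t$. If its inputs lie in $[0,1]$, then so do all its values.
\item[(R2)] Let $\xi\in(0,1/2)$. The product on $[-1/\xi,1/\xi]^2$, and the reciprocal, square root and logarithm on $[\xi,1/\xi]$, can be approximated to accuracy $\xi$ by ReLU networks of size polynomial in $\log(1/\xi)$. For the product see \cite{Yar}. The other cases follow by Taylor expansion on dyadic intervals; see \cite{EPGB}. In particular, $\Pi$ can be approximated in this way on $[-1,1]^d$, with an additional factor polynomial in $d$.
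\item[(R3)] There is $C=C(\kappa)$ such that every $F$-network of size at most $W$ is $2^{CW^2}$-Lipschitz. Rounding its coefficients to multiples of $2^{-CW^2}$ changes the output by at most $2^{-W}$ on $\{|y|\le2^W\}$, for every $F\in\cF_\kappa$. After increasing $C$, there are at most $2^{CW^3}$ rounded networks.
\end{enumerate}

Fact (R3) follows by induction over the nodes. Each node multiplies bounds on values, Lipschitz constants and accumulated errors by at most $2^{CW}$.

\section{Stabilization of noise-dampening neural networks}\label{sec:upper}

In this section, $C$ denotes constants that depend only on $\kappa$.

\subsection{Adversarial perturbations}

\begin{theorem}\label{thm:upper}
Let $F\in\cF_\kappa$, $0<\sigma<\tau\le1$ and $0\le\rho\le1$, and let $k$ be given by \eqref{eq:k}. Let $T$ be an $F$-network of size at most $W$ with $\Err_{\tau,0}(T)\le r^2$. Then there is an $F$-network $g$ of size at most
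\[
\big(2DW(1+k)\log(e/\sigma)\big)^C\,e^k
\]
such that $|g|\le2$ everywhere and $\Err_{\sigma,\rho}(g)\le C(r^2+\sigma^2d+\rho^2)$.
\end{theorem}

\begin{remark}
No smoothness of $F$ and no stability of $T$ are assumed. If $\sigma^2d\le1$, the terms $\sigma^2d$ and $\rho^2$ are unavoidable for any estimator, by Fano's inequality and a two-point argument respectively.
\end{remark}

\begin{proof}
Put $s^2:=\tau^2-\sigma^2$, $R:=\kappa+1+\sqrt D$ and $p:=\Phi(-\rho/s)$, where $\Phi$ is the standard normal distribution function. Then $1/p\le C(1+k)e^k$. Let $\bar T$ be $T$ followed by coordinatewise truncation to $[-1,1]$ and by $\Pi$. These operations do not increase the distance to any point of $B$. By (R3), $\bar T$ is $\Lambda$-Lipschitz with $\Lambda=2^{CW^2}$.

\emph{Step 1: a list of candidates.} Let $q(y,x)$ be the smallest $t$ with $\Pb(|\bar T(y+sZ)-x|\le t)\ge p$. Draw independent standard Gaussian vectors $z_1,\dots,z_n$, and put $x_j(y):=\bar T(y+sz_j)$. For fixed $(y,x)$, the event $\min_j|x_j(y)-x|>q(y,x)$ has probability at most $e^{-np}$. Both sides of this inequality are $(\Lambda+1)$-Lipschitz in $(y,x)$.

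Take a union bound over a net of $\{|y|\le R\}\times B$ with mesh $\sigma/(2\Lambda+2)$. For some $n\le(2DW\log(e/\sigma))^C/p$, this gives fixed vectors with $|z_j|^2\le4nD$ and
\begin{equation}\label{eq:list}
\min_j|x_j(y)-x|\le q(y,x)+\sigma\qquad\text{for all }|y|\le R,\ x\in B .
\end{equation}

\emph{Step 2: one candidate is good.} Fix $x\in B$, let $\eta\sim N(0,\sigma^2I)$, and define
\[
v(\eta)^2:=\E_Z|\bar T(F(x)+\eta+sZ)-x|^2 .
\]
Then $\E v^2\le r^2$. The set of $Z$ for which this error is at most $\sqrt2\,v(\eta)$ has Gaussian measure at least $1/2$. By the Neyman--Pearson lemma, its translate by any vector of length at most $\rho/s$ has measure at least $p$. Hence
\begin{equation}\label{eq:quant}
q(F(x)+\eta+\delta,x)\le\sqrt2\,v(\eta)\qquad\text{for all }|\delta|\le\rho .
\end{equation}

\emph{Step 3: selection.} Let $y=F(x)+\eta+\delta$ with $|\delta|\le\rho$. Put $\Psi(x'):=|F(x')-y|^2$ and $\Delta(x'):=F(x')-F(x)$, and let
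\[
V:=\sup_{x'\in B}\Big(2|\langle\eta,\Delta(x')\rangle|-\tfrac14|\Delta(x')|^2\Big).
\]
We have $V\le V_++V_-$, where $V_\pm:=\sup_{x'}\big(\pm2\langle\eta,\Delta(x')\rangle-|x'-x|^2/(4\kappa^2)\big)\ge0$. The Sudakov--Fernique inequality \cite{Chatterjee} states that, of two Gaussian processes with equal means, the one with larger increments has the larger expected supremum. With $Z'$ standard Gaussian in $\R^d$, it gives
\[
\E V_\pm\le\E\sup_{u\in\R^d}\Big(2\kappa\sigma\langle Z',u\rangle-\frac{|u|^2}{4\kappa^2}\Big)=4\kappa^4\sigma^2d .
\]

Since $\Psi(x')-\Psi(x)=|\Delta(x')|^2-2\langle\eta+\delta,\Delta(x')\rangle$, we have
\[
\tfrac12|\Delta(x')|^2-V-4\rho^2\le\Psi(x')-\Psi(x)\le\tfrac32|\Delta(x')|^2+V+4\rho^2 .
\]
Suppose that $|\eta|\le\sqrt D$, so that $|y|\le R$. By \eqref{eq:list} and \eqref{eq:quant}, every candidate with $\Psi(x_j)\le\min_l\Psi(x_l)+2\sigma^2$ satisfies
\begin{equation}\label{eq:near}
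|x_j-x|^2\le C\big(v(\eta)^2+V+\rho^2+\sigma^2\big).
\end{equation}
The same bound holds for convex combinations of such candidates. Its right-hand side does not depend on $\delta$.

\emph{Step 4: the network.} The vectors $F(x_j(y))$ are computed exactly. By (R2), we obtain numbers $\hat\Psi_j$ within $\sigma^2/2$ of $\Psi(x_j)$ whenever $|y|\le R$. Put
\[
\omega_j:=\big(1-(\hat\Psi_j-\min_l\hat\Psi_l)/\sigma^2\big)_+ .
\]
Then $1\le\sum_j\omega_j\le n$, and $\omega_j>0$ only for candidates to which \eqref{eq:near} applies. The network $g$ computes $\sum_j\omega_jx_j/\sum_j\omega_j$ to accuracy $\sigma$, truncates the coordinates to $[-1,1]$, and applies $\Pi$ to accuracy $\sigma$. Thus $|g|\le2$ everywhere. Its size is at most $n(W+\operatorname{poly}(D,\log(en/\sigma)))$.

Finally, $\Pb(|\eta|>\sqrt D)\le\sigma^2$, and on this event the error is at most $3$. Taking expectations in \eqref{eq:near} completes the proof.
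\end{proof}

\subsection{Lipschitz continuity}

\begin{theorem}\label{thm:lip}
Let $F\in\cF_\kappa$, $\sigma>0$ and $r\ge\sigma\sqrt d$. Let $T$ be an $F$-network of size at most $W$ with $\Err_{2\sigma,0}(T)\le r^2$. For every $k$ with $\max\{1,\log(1/\sigma)\}\le k\le d$, there is an $F$-network $g$ of size at most $(DW)^Ce^{Ck}$ with
\[
\Err_{\sigma,0}(g)\le Cr^2,\qquad\Lip(g)\le\frac C\sigma\Big(r+\frac1{\sqrt k}\Big).
\]
\end{theorem}

We will first construct a Lipschitz function and then approximate it. A uniform approximation need not inherit the Lipschitz constant. The next lemma restores it at polynomial cost.

\begin{lemma}\label{lem:lip}
Let $R\ge1$, $0<\zeta\le1/(4D^{3/2})$ and $1\le L\le1/\zeta$. Let $f\colon\R^D\to\R^d$ be $L$-Lipschitz, and let $\hat f$ be an $F$-network of size at most $W$ with $|\hat f-f|\le L\zeta$ on $[-3R,3R]^D$. Then there is an $F$-network $g$ of size at most $(DR/\zeta)^CW$ with $\Lip(g)\le2L$ on $\R^D$ and $|g-f|\le6D^2L\zeta$ on $[-R,R]^D$. Moreover, $g(\R^D)=g([-R,R]^D)$.
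\end{lemma}

\begin{proof}
\emph{Step 1: a polynomial Lipschitz bound.} Put $\ell:=\zeta/(8(D+1))$ and $S_j:=\zeta\mathbb Z+8\ell j$ for $j=0,\dots,D$. Let $Q_j$ be a continuous piecewise linear staircase with $|Q_j(t)-t|\le\zeta$ that is constant on each component of $\{t:\operatorname{dist}(t,S_j)\ge\ell\}$. We apply it coordinatewise. Define
\[
E_j(y):=\max_{l\le D}\clip\big(2-\operatorname{dist}(y_l,S_j)/\ell\big).
\]
Each coordinate of $y$ makes at most one $E_j$ positive. So for every $y$, some $E_j(y)$ vanishes. On $[-2R,2R]^D$ define, coordinate by coordinate,
\[
f_1(y):=\max_{0\le j\le D}\big(\hat f(Q_j(y))-5L\zeta\sqrt D\,E_j(y)\big).
\]
This is an $F$-network of size at most $(DR/\zeta)^CW$. Since $|\hat f(Q_j(y))-f(y)|\le2L\zeta\sqrt D$, an index with $E_j(y)=1$ never attains the maximum, and $|f_1-f|\le2L\zeta D$.

On each cube of the grid $\ell\mathbb Z^D$, and for each $j$, either $E_j\equiv1$ or $Q_j$ is constant. On such a cube, each coordinate of $f_1$ is therefore a maximum of minima of at most $D(D+1)$ affine functions. It follows that the entries of the Jacobian $f_1'$ are bounded by $80LD^{3/2}$. It also follows that $f_1$ is affine on the faces of an arrangement of at most $\mathcal N:=(CDR/\zeta)^{CD}$ hyperplanes. We set $f_1'=0$ on these hyperplanes.

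\emph{Step 2: averaging.} Let $U$ be uniform on $[-b,b]^D$, where $b:=4D^{3/2}\zeta\le R$. Each partial derivative of $y\mapsto\E(f_1-f)(y+U)$ has norm at most $2L\zeta D/b$. Hence
\[
\|\E f_1'(y+U)\|\le\tfrac32L\qquad\text{for }y\in[-R,R]^D .
\]
Draw independent copies $U_1,\dots,U_n$. As $y$ varies, the tuple $(f_1'(y+U_j))_{j\le n}$ is constant on each face of an arrangement of $n\mathcal N$ hyperplanes in $\R^D$. So it takes at most $(Cn\mathcal N)^D$ values. By symmetrization and the maximal inequality for finitely many Rademacher sums, the expected maximum, over $y$ and over all entries, of the deviation of $n^{-1}\sum_jf_1'(y+U_j)$ from its mean is at most
\[
CLD^{3/2}\sqrt{D\log(Cn\mathcal N)/n}.
\]
For some $n\le(DR/\zeta)^C$ this is less than $L/(2D)$. Fix samples for which the deviation is that small.

Then $f_2(y):=n^{-1}\sum_jf_1(y+U_j)$ is $2L$-Lipschitz on $[-R,R]^D$, and $|f_2-f|\le2L\zeta D+Lb\sqrt D\le6D^2L\zeta$ there. Let $g$ be $f_2$ preceded by coordinatewise truncation to $[-R,R]$.
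\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lip}]
If $r\ge1/4$, the zero network suffices. So assume $r<1/4$.

\emph{Step 1: a small failure probability.} Apply Theorem~\ref{thm:upper} with noise levels $\sqrt2\sigma<2\sigma$ and $\rho=4\sigma\sqrt k\le1$. We obtain a network $h$ with $|h|\le2$, of size at most $(DW)^Ce^{Ck}$, such that $\Err_{\sqrt2\sigma,\rho}(h)\le r_1^2/2$ with $r_1=Cr$. For each $x$, the set of $z$ with
\[
\sup_{|\delta|\le\rho}|h(F(x)+\sqrt2\sigma z+\delta)-x|\le r_1
\]
has Gaussian measure at least $1/2$. The Gaussian isoperimetric inequality, applied to its neighborhood of radius $\rho/(\sqrt2\sigma)$, yields
\begin{equation}\label{eq:conf}
\Pb\big(|h(F(x)+\sqrt2\sigma Z)-x|>r_1\big)\le e^{-4k}.
\end{equation}

\emph{Step 2: a Lipschitz function.} With independent standard Gaussian vectors $Z,Z'$, define
\begin{align*}
m(y)&:=\E h(y+\sigma Z),\\
q(y)&:=\E\clip\Big(\frac{|h(y+\sigma Z)-h(y+\sigma Z')|^2}{4r_1^2}-1\Big),\qquad p(y):=q(y)+e^{-k},\\
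w(y)&:=\clip\Big(\frac2k\log\frac1{p(y)}\Big),\qquad f(y):=w(y)\,m(y).
\end{align*}
Let $G$ be a standard normal variable and let $0\le\varphi\le1$ be a random variable with mean $q$. Jensen's inequality gives $\lambda\E[\varphi G]/q\le\lambda^2/2+\log(1/q)$ for $\lambda>0$, so $\E[\varphi G]\le q\sqrt{2\log(1/q)}$. Differentiating the Gaussian density, we obtain
\[
|\nabla p|\le\frac2\sigma\,q\sqrt{\log(1/q)}\le\frac{2\sqrt k}\sigma\,p .
\]
For the last inequality in the case $q\le e^{-k}$, we used that $q\sqrt{\log(1/q)}$ increases on $(0,e^{-1}]$. Thus $|\nabla w|\le4/(\sigma\sqrt k)$.

In the same way,
\[
\|m'(y)\|\le\sigma^{-1}\big(\E|h(y+\sigma Z)-m(y)|^2\big)^{1/2}\le\sigma^{-1}\big(4r_1^2+8p(y)\big)^{1/2}.
\]
Since $w\sqrt p\le2/k$ and $|m|\le2$, the function $f$ is $L$-Lipschitz with $L:=C(r+k^{-1/2})/\sigma$.

Now let $Y=F(x)+\sigma Z''$, with $Z''$ another independent copy. By \eqref{eq:conf}, $\E|m(Y)-x|^2\le r_1^2+9e^{-4k}$ and $\E q(Y)\le2e^{-4k}$. We have $w(Y)=1$ unless $q(Y)>e^{-k/2}-e^{-k}$, and this event has probability at most $Ce^{-3k}$. As $e^{-k}\le\sigma$, we conclude that $\Err_{\sigma,0}(f)\le Cr^2$.

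\emph{Step 3: the network.} Let $R:=\kappa+\sqrt D$ and $\zeta:=\sigma^2/(CD^2)$, with $C$ so large that $6D^2L\zeta\le\sigma$. Replace the expectations in $m$ and $q$ by averages over $(DW)^Ce^{Ck}$ samples. Hoeffding's inequality and a union bound over a net, whose mesh is determined by (R3), make these averages accurate to $\zeta e^{-k}/C$ on all of $[-3R,3R]^D$.

Because $p\ge e^{-k}$, fact (R2) now gives an $F$-network of size at most $(DW)^Ce^{Ck}$ that is within $L\zeta$ of $f$ on this cube. Lemma~\ref{lem:lip} turns it into a $2L$-Lipschitz network $g$ with $|g|\le3$ that is within $\sigma$ of $f$ on $[-R,R]^D$. The data leave this cube with probability at most $\sigma^2$. Hence $\Err_{\sigma,0}(g)\le Cr^2$.
\end{proof}

\section{An inverse problem for which stabilization is expensive}\label{sec:lower}

\begin{theorem}\label{thm:lower}
There are absolute constants $\kappa_0,c_0>0$, and for each $a\in(0,1/2]$ a constant $C$, with the following property. Let $k$ be given by \eqref{eq:k}, and assume \eqref{eq:regime}. Then there is $F\in\cF_{\kappa_0}\cap C^\infty$, with second derivative bounded by $\kappa_0$, such that:
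\begin{enumerate}
\item[(i)] A $\kappa_0$-Lipschitz ReLU network $g_0$ of size at most $D^C$ satisfies $g_0\circ F=\mathrm{id}_B$.
\item[(ii)] A ReLU network $T$ of size at most $D^C$ satisfies $\Err_{\tau,0}(T)\le5\tau^2d$ and $\Err_{\sigma,0}(T)\le5\sigma^2d$.
\item[(iii)] A $\kappa_0$-Lipschitz ReLU network $g_1$ of size at most $e^{Ck}$ satisfies $g_1\circ F=\mathrm{id}_B$ and $\Err_{\sigma,0}(g_1)\le5\sigma^2d$.
\item[(iv)] Every $F$-network $g$ of size at most $e^{(1-a)k}$ satisfies $\Err_{\sigma,\rho}(g)\ge c_0$.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:avg}
The proof gives (iv) on average over a finite set of unknowns, for a perturbation that depends neither on the network nor on the noise. Apart from the rounding step, it uses only the number of bits that describe the network and the number of evaluations of $F$.
\end{remark}

In the proof, $C_a$ and $c_a$ denote positive constants that depend only on $a$. The constant $C$ is chosen large in terms of them. In particular, $k$, $d/k$ and $D/d$ are large.

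We use the existence of efficient good codes \cite{Forney,Justesen}. For every $\alpha\in(0,1)$ there is $\beta(\alpha)\in(0,1/2)$ with the following property. For all large $n$, there is a binary code of length $n$, with $\lfloor(1-\alpha)n\rfloor$ message bits and distance at least $2\beta(\alpha)n$, which can be encoded, and decoded from $\beta(\alpha)n$ errors, by Boolean circuits of size polynomial in $n$. Shorter messages are padded with zeros. We write $\beta_0:=\beta(1/2)$.

\subsection{Construction of the forward operator}

Put $\gamma:=\tau^2/(\tau^2-\sigma^2)$, so that $1<\gamma\le\gamma_a:=(1-(1+a)^{-2})^{-1}$. Let $\varepsilon:=\gamma\rho$. Then
\begin{equation}\label{eq:energies}
\frac{\varepsilon^2}{2\tau^2}=\gamma k,\qquad\frac{(\varepsilon-\rho)^2}{2\sigma^2}=(\gamma-1)k,\qquad\rho\le\varepsilon\le1 .
\end{equation}
The first quantity is the information that a signal of norm $\varepsilon$ can carry at noise level $\tau$. The second is what remains at level $\sigma$ after the adversary has shortened the signal by $\rho$. Their difference is $k$.

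\paragraph{The faint copy.}
Let $\alpha:=a/(10\gamma_a)$, and let $Q$ be a large power of two, depending only on $a$. Put
\[
m:=\Big\lfloor\frac{\gamma k}{(1+\alpha)\log Q}\Big\rfloor,\qquad H:=\lfloor(1-\alpha)m\log_2Q\rfloor .
\]
Then
\begin{equation}\label{eq:H}
(1-2\alpha)\gamma k-C_a\le H\log2\le\gamma k .
\end{equation}
Encode a message $i\in\{0,1\}^H$ by the code with parameter $\alpha$ and length $m\log_2Q$. Read the codeword as $m$ symbols from $\{1,\dots,Q\}$, and replace each symbol by $\varepsilon/\sqrt m$ times the corresponding unit vector of $\R^Q$. This gives $c_i\in\R^{mQ}$ with $|c_i|=\varepsilon$. Its non-zero entries are at least $(1+\alpha/3)\tau\sqrt{2\log Q}$.

To decode, compare every coordinate with $(1+\alpha/4)\tau\sqrt{2\log Q}$. Under Gaussian noise of level at most $\tau$, the probability that a given block of $Q$ coordinates contains a wrong comparison tends to zero as $Q\to\infty$. Choose $Q$ so that it is below $\beta(\alpha)/2$. By Hoeffding's inequality, a circuit of polynomial size then recovers $i$ from the comparisons, except with probability $e^{-c_ak}$.

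\paragraph{The strong copy.}
Let $n:=\lfloor D/2\rfloor$ and $n':=\lfloor n/2\rfloor$. Let $E\colon\{0,1\}^{n'}\to\{\pm n^{-1/2}\}^n$ be the rescaled code with parameter $1/2$.

\begin{lemma}\label{lem:wire}
There is a surjective affine map $h\colon\mathbb F_2^{n'}\to\mathbb F_2^H$ with the following property. For uniform $U$, the law of $(h(U),E(U)+\sigma Z)$ is within total variation distance $1/100$ of the product of its marginals.
\end{lemma}

\begin{proof}
Let $L_u$ be the density of $E(u)+\sigma Z$ with respect to the law of $\sigma Z$, and let $\E_0$ denote expectation under the latter. Then $\E_0L_u^2=e^{1/\sigma^2}$. Put
\[
f_i:=2^{-n'}\sum_{u:\,h(u)=i}L_u,\qquad f:=2^{-n'}\sum_uL_u .
\]
A uniformly random affine map $h$ has pairwise independent uniform values. Hence $f_i$ has mean $2^{-H}f$ and variance at most $2^{-2n'-H}\sum_uL_u^2$. By the Cauchy--Schwarz inequality,
\[
\E_h\sum_i\E_0|f_i-2^{-H}f|\le\big(2^{H-n'}e^{1/\sigma^2}\big)^{1/2}\le e^{-10},
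\]
because $n'\ge D/4-1$, $H\le D/100$ and $1/\sigma^2\le D/20$. Fix $h$ for which the sum is at most $e^{-10}$. It is surjective, since otherwise at least half of the $f_i$ would vanish. So $h(U)$ is uniform, and the claim follows.
\end{proof}

Let $H':=\lceil6k\rceil$. For $z\in\{0,1\}^{H'}$ and $i\in\{0,1\}^H$, choose $U_{z,i}$ independently and uniformly from $h^{-1}(i)$, and put $P_{z,i}:=E(U_{z,i})$. We call $(P_{z,i})$ the \emph{table} and $z$ the \emph{row}.

\paragraph{The operator.}
We have $H,H'\le d/5$. Encode $z$ and $i$ by the codes with parameter $1/2$ and lengths $\lfloor d/2\rfloor$ and $\lceil d/2\rceil$, with symbols $\pm1/(2\sqrt d)$. Call the results $\theta_z'$ and $\theta_i''$, and put
\[
\theta_{z,i}:=(\theta_z',\theta_i''),\qquad\vartheta_i:=(0,\theta_i'').
\]
The \emph{centers} $\theta_{z,i}$ have norm $1/2$ and mutual distances at least $4b_0$, where $b_0:=\sqrt{\beta_0/32}\le1/8$.

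Fix a smooth $\chi\colon\R\to[0,1]$ with $\chi=1$ on $(-\infty,1/2]$ and $\chi=0$ on $[1,\infty)$. If $|x-\theta_{z,i}|<2b_0$, put
\[
t(x):=\chi\big(|x-\theta_{z,i}|/b_0\big),\qquad b(x):=\chi\big(|x-\theta_{z,i}|/(2b_0)\big),
\]
and define
\begin{equation}\label{eq:F}
F(x):=\big(x-t(x)\vartheta_i,\ t(x),\ b(x)P_{z,i},\ b(x)c_i\big).
\end{equation}
For all other $x\in B$, put $t(x):=0$ and $F(x):=(x,0,0,0)$. There are $d+1+n+mQ\le D$ coordinates, and we pad with zeros.

The map $F$ is smooth, $F(0)=0$, and its first two derivatives are bounded by absolute constants. Note that $b(x)=1$ whenever $t(x)>0$. We write $y=(y_1,y_2,y_3,y_4)$ for the four blocks of a data vector.

\subsection{Three networks}

The following arguments hold for every table.

\begin{proof}[Proof of (i)]
For $u\in\{0,1\}^{n'}$, let $\phi_u(y_3):=\big(1-2\|y_3-E(u)\|_1/(\beta_0\sqrt n)\big)_+$, and define
\[
g_0(y):=y_1+\sum_u\min\{(y_2)_+,\phi_u(y_3)\}\,\vartheta_{h(u)} .
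\]
Suppose that $\phi_u(y_3)>0$. If we compare the coordinates of $y_3$ with any threshold in $[-\frac12,\frac12]\,n^{-1/2}$, we obtain the signs of $E(u)$ with fewer than $\beta_0n$ errors. So the decoder returns $u$, and the sets $\{\phi_u>0\}$ are disjoint. Each $\phi_u$ is $2/\beta_0$-Lipschitz. Hence $\Lip(g_0)$ is bounded by an absolute constant. By \eqref{eq:F}, $g_0\circ F=\mathrm{id}_B$. This also gives the lower Lipschitz bound for $F$.

To realize $g_0$ exactly, choose $2n+1$ thresholds in the interval above, and implement the comparisons by linear ramps with disjoint transition intervals. For each threshold, run the decoder by (R1), re-encode its output $u'$, and compute
\[
y_1+\min\{(y_2)_+,\phi_{u'}(y_3)\}\,\vartheta_{h(u')}.
\]
Only products of a bit with a number in $[0,1]$ occur here, and these are minima. If no coordinate of $y_3$ lies in the transition interval, the result equals $g_0(y)$. At most $n$ thresholds violate this condition. So the coordinatewise median of the $2n+1$ results is $g_0(y)$.
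\end{proof}

\begin{proof}[Proof of (ii)]
Apply the decoder of the faint copy to $y_4$, using ramps of width $\tau D^{-3}$ for the comparisons. Then encode the result as $\theta_i''$. By (R1), this gives numbers $o_l\in[0,1]$. They are the bits of $\theta_i''$ if decoding succeeds and no coordinate lies on a ramp. With $\lambda:=\clip(y_2)$, let $T(y)$ be $y_1$ plus the vector whose last $\lceil d/2\rceil$ coordinates are
\[
\frac{2\min\{o_l,\lambda\}-\lambda}{2\sqrt d}
\]
and whose other coordinates vanish. This vector always has norm at most $\lambda/2$, and on success it equals $\lambda\vartheta_i$.

Let $y=F(x)+\eta$, with noise level $\sigma'\in\{\sigma,\tau\}$. If $t(x)=0$, no decoding is needed. If $t(x)>0$, then $y_4=c_i+\eta_4$, and the failure event $A$ has probability at most $e^{-c_ak}+C_aD^{-2}\le\sigma^2$. In both cases
\begin{equation}\label{eq:err}
|T(y)-x|\le|\eta_1|+\tfrac12|\eta_2|+\mathbf 1_A ,
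\end{equation}
where $A=\emptyset$ if $t(x)=0$. The mean squared error is at most $3\sigma'^2(d+5/4)\le5\sigma'^2d$.
\end{proof}

\begin{proof}[Proof of (iii)]
Put $M_i(y_3):=\max_z\langle y_3,P_{z,i}\rangle$ and $\psi_i:=\clip\big((M_i-\max_{i'\ne i}M_{i'})/\beta_0\big)$, and define
\[
g_1(y):=y_1+\sum_i\min\{(y_2)_+,\psi_i(y_3)\}\,\vartheta_i .
\]
This is a ReLU network of size at most $e^{C_ak}$. The functions $\psi_i$ are $2/\beta_0$-Lipschitz and the sets $\{\psi_i>0\}$ are disjoint. So $\Lip(g_1)$ is bounded by an absolute constant.

Table entries with different $i$ are distinct codewords, so their inner product is at most $1-4\beta_0$. Hence $\psi_i(P_{z,i}+\eta_3)=1$ whenever $|\langle\eta_3,P\rangle|\le\beta_0$ for all table entries $P$. In particular, $g_1\circ F=\mathrm{id}_B$. At noise level $\sigma$, the condition fails with probability at most $2^{H+H'+1}e^{-\beta_0^2/(2\sigma^2)}\le\sigma^2$. So \eqref{eq:err} holds for $g_1$ as well, and it gives the same bound.
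\end{proof}

\subsection{The lower bound}

\begin{proof}[Proof of (iv)]
Let $W:=\lfloor e^{(1-a)k}\rfloor$. An \emph{instance} consists of a uniformly random pair $(z,i)$ and the data
\begin{equation}\label{eq:inst}
Y:=F(\theta_{z,i})+\sigma Z-\frac\rho\varepsilon(0,0,0,c_i)=\Big((\theta_z',0),\ 1,\ P_{z,i},\ \Big(1-\frac\rho\varepsilon\Big)c_i\Big)+\sigma Z .
\end{equation}
The perturbation has norm $\rho$.

Fix the graph and the coefficients of a network of size at most $W$, and let the table be random. Evaluating $F$ at one point requires at most one table entry. We also let the network look up the entry of the center nearest to its output. It thus becomes a procedure that reads $Y$ and looks up at most $W+1$ entries. We say that it \emph{succeeds} if it looks up the entry $(z,i)$.

\emph{Step 1: one instance.} We claim that the probability of success is at most $3/100$, even if $z$ and all other rows of the table are fixed.

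After generating $Y$, replace the entry $(z,i)$ by an independent copy. The procedure runs in the same way until it first looks up this entry, so the probability of success is unchanged. The new table is independent of $(i,Y)$, and we condition on it. The procedure then computes from $Y$ a list of at most $W+1$ messages, and it succeeds only if $i$ is in the list.

The blocks $Y_1$ and $Y_2$ are independent of $i$, and the four blocks are independent given $i$. By Lemma~\ref{lem:wire}, we may replace $Y_3$ by a variable independent of everything else, at a cost of $1/100$ in probability. It remains to consider lists that depend only on $Y_4$ and on independent randomness.

By \eqref{eq:energies}, the log-likelihood ratio of $Y_4$ given $i$ against pure noise has mean $\mu:=(\gamma-1)k$ and variance $2\mu$. It exceeds $\mu+10\sqrt{2\mu}$ with probability at most $1/100$. Under pure noise, the list contains $i$ with probability at most $(W+1)2^{-H}$. A change of measure therefore bounds the probability of success by
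\[
\frac2{100}+e^{\mu+10\sqrt{2\mu}}\,(W+1)\,2^{-H}.
\]
By \eqref{eq:H}, the logarithm of the last term is at most
\[
(\gamma-1)k+(1-a)k-(1-2\alpha)\gamma k+10\sqrt{2\gamma k}+C_a\le-\frac{4a}5k+10\sqrt{2\gamma_ak}+C_a .
\]
For large $k$ this is below $-\log100$, which proves the claim.

\emph{Step 2: many instances.} By (R3), there are at most $2^S$ rounded networks of size at most $W$, where $S$ is an integer bounded by an absolute constant times $W^3$. Run the fixed network on $S$ independent instances that share the same table.

Consider one of these instances, and condition on all earlier ones and on the table entries that they used or looked up. These entries lie in at most $S(W+2)$ rows. The current instance falls into one of these rows with probability at most $S(W+2)2^{-H'}\le1/100$, since $W^4\le e^{4k}$ and $6\log2>4$. Otherwise its row still has its original distribution and is independent of the other rows, so Step~1 applies. Each instance therefore succeeds with conditional probability at most $1/25$.

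Let $\pi$ be the probability of success on one instance, given the table. We have shown that $\E\pi^S\le25^{-S}$, and hence $\Pb(\pi\ge1/2)\le(2/25)^S$. Since $2^S(2/25)^S<1$, there is a table for which every rounded network has $\pi<1/2$. We fix this table. This completes the definition of $F$.

\emph{Step 3: arbitrary weights.} Put $c_0:=b_0^2/16$. Suppose that an $F$-network $g$ of size at most $W$ has $\E|g(Y)-\theta_{z,i}|^2<c_0$ for the instance \eqref{eq:inst}. Then $|g(Y)-\theta_{z,i}|\le b_0/2$ with probability at least $3/4$.

The inputs are nodes, so $W\ge D$. Hence $|Y|\le2^W$ with probability at least $99/100$, and on this event rounding changes $g(Y)$ by at most $2^{-W}\le b_0/2$. With probability more than $1/2$, the rounded network thus has an output within $b_0$ of $\theta_{z,i}$, and then it succeeds. This contradicts the choice of the table. Therefore $\Err_{\sigma,\rho}(g)\ge c_0$.
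\end{proof}

\section{The cost of stability and training on perturbed data}\label{sec:cons}

Theorem~\ref{thm:main} follows directly from Theorems~\ref{thm:upper} and~\ref{thm:lower}. The two bounds meet on the same operator.

\begin{corollary}\label{cor:sharp}
For every $a\in(0,1/2]$ there are constants $C,C'$ such that, under \eqref{eq:regime}, the following holds for the operator of Theorem~\ref{thm:lower}. The smallest size of an $F$-network $g$ with $\Err_{\sigma,\rho}(g)\le C'\sigma^2d$ lies between $e^{(1-a)k}$ and $e^{(1+a)k}$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:upper} to the network $T$ of Theorem~\ref{thm:lower}(ii). The error is at most $C'\sigma^2d$ and the size is at most $D^{C'}e^k$, where $C'$ depends only on $a$. Increase $C$ in \eqref{eq:regime} until $D^{C'}\le e^{ak}$ and $C'\sigma^2d<c_0$. The lower bound is then Theorem~\ref{thm:lower}(iv).
\end{proof}

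To pass to Lipschitz constants, we use the inequality
\[
\Err_{\sigma,\rho}(g)^{1/2}\le\Err_{\sigma,0}(g)^{1/2}+\rho\Lip(g).
\]
Take $a=1/2$, $\tau=2\sigma$ and $\sigma^2=20/D$ in Theorem~\ref{thm:lower}, so that $\rho^2=120k/D$. Then every $F$-network $g$ of size at most $e^{k/2}$ satisfies
\begin{equation}\label{eq:liplow}
\Err_{\sigma,0}(g)\le\frac{c_0}4\quad\Longrightarrow\quad\Lip(g)\ge\sqrt{\frac{c_0D}{480k}} .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
Choose $k=d/C_1$, where $C_1$ is the constant of Theorem~\ref{thm:lower} for $a=1/2$. The networks $g_0$, $T$ and $g_1$ meet the three pairs of requirements, and \eqref{eq:liplow} gives the last assertion.
\end{proof}

\begin{corollary}\label{cor:law}
There are absolute constants $c,C>0$ with the following property. Let $D\ge d^2$, $\sigma^2=20/D$ and $D^C\le W\le e^{cd}$. Let $\mathcal C$ be the set of $F\in\cF_{\kappa_0}$ that admit a ReLU network $T$ of size at most $D^{C_1}$ with $\Err_{2\sigma,0}(T)\le20\sigma^2d$.
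\begin{enumerate}
\item Every $F\in\mathcal C$ admits an $F$-network $g$ of size at most $W$ with $\Err_{\sigma,0}(g)\le C\sigma^2d$ and $\Lip(g)\le C\sqrt{D/\log W}$.
\item For some $F\in\mathcal C$, every $F$-network $g$ of size at most $W$ with $\Err_{\sigma,0}(g)\le c$ has $\Lip(g)\ge c\sqrt{D/\log W}$.
\end{enumerate}
\end{corollary}

\begin{proof}
For the first claim, apply Theorem~\ref{thm:lip} with $k$ a small constant multiple of $\log W$. Since $k\le d$ and $D\ge d^2$, we have $r/\sigma=\sqrt{20d}\le\sqrt{20D/k}$. For the second claim, apply \eqref{eq:liplow} with $k=2\log W$.
\end{proof}

\begin{remark}
Consider the training procedure of \cite{LP} for the operator of Theorem~\ref{thm:lower}, with unknowns drawn uniformly from the centers and training noise of level $\tau$. Among networks of size at most $W$, where $D^C\le W\le e^{(1-a)k}$, the population risk can be brought down to $5\tau^2d$. By Remark~\ref{rem:avg}, every network in this class has average error at least $c_0$ at the lower noise level $\sigma$ once a perturbation of norm $\rho$ is added. This perturbation has less than $d/D$ times the energy of the noise. More data, adversarial training and Lipschitz penalties cannot remove this error, because the bound holds for all weights. By Corollary~\ref{cor:sharp}, a network of size $e^{(1+a)k}$ does remove it.
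\end{remark}

\end{document}
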